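# Minimax Online Learning on Spheres

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krakowski, Mahony, Williamson and Warmuth bounded the cumulative loss of geodesic gradient descent on the sphere for noise-free data and a start within $\pi/3$ of the target. We remove both restrictions and find the best possible dimension-free bound. If some parameter within distance $r<\pi/2$ of the start has cumulative loss at most $L$, then a deterministic geodesic update has cumulative loss at most
$$L+\ln\sec^2 r+h+e^h-1,\qquad\text{where } 2\sinh(h/2)=\sqrt L\,\tan r .$$
As the dimension grows, this is the exact minimax value over all algorithms, including randomised ones. The bound holds in every complete CAT(1) space, has a sharp analogue for subspaces, and is attained up to a constant factor without knowledge of $r$ and $L$.

## 1 Introduction

On-line gradient algorithms are usually judged by bounds that involve the loss $L$ of a comparator and its distance $r$ from the starting point. For linear regression in Euclidean space the best bound of this kind has long been known. Cesa-Bianchi, Long and Warmuth [1] showed that a tuned Widrow-Hoff algorithm loses at most $(\sqrt L+r)^2$ on unit instances, and that this is optimal.

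Krakowski, Mahony, Williamson and Warmuth [2] began a corresponding theory for curved parameter spaces. Their example is the unit sphere with the loss $\langle p,x_t\rangle^2$, and their algorithm $\mathfrak A$ takes geodesic gradient steps with a learning rate $0<\eta<1$. Their main result [2, Lemma 9] assumes a target $p_\star$ of zero loss with $\operatorname{dist}(p_0,p_\star)\le\pi/3$. It gives
$$\mathbf{loss}_k(\mathfrak A)\le\frac{\operatorname{dist}(p_0,p_\star)^2-\operatorname{dist}(p_k,p_\star)^2}{2\eta(1-\eta)},\tag{1}$$
with a refinement that disappears as the number $k$ of trials grows. Noise, distant starts and lower bounds are not treated.

The same loss has since been studied as on-line variance minimisation and on-line PCA. The randomised matrix algorithm of Warmuth and Kuzmin [3] has expected loss at most $L+\sqrt{2L\ln n}+\ln n$ in dimension $n$, and Nie, Kotłowski and Warmuth [4] determined the optimal order of the regret. Garber [5] analysed Oja's rule [6] from a warm start on perturbed stochastic data. Recently Zheng [7] showed that this rule can have linear regret with any fixed step size, while Buzaglo, Garber, Hazan and Shamir [8] obtained expected regret $O(\sqrt{k\log n\log k})$ with a random one. The worst-case guarantees in this line of work are for randomised predictions and, unlike (1), grow with $n$ or $k$. General Riemannian regret bounds [9,10] assume geodesically convex losses, which this loss is not.

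In this paper we determine the spherical counterpart of $(\sqrt L+r)^2$. It is the function $F(r,L)$ displayed in the abstract. Our main result, Theorem 8, shows that a deterministic algorithm using $O(n)$ time per trial never loses more than $F$, and that in high dimension no algorithm has a better guarantee. It also gives the randomised minimax loss in every dimension $n\ge3$ up to an absolute constant. Since $p$ and $-p$ have the same loss, the range $r<\pi/2$ covers every comparator that is not exactly orthogonal to the start. We then remove the need for tuning and treat other parameter spaces.

Several ingredients come from earlier work. The step we take is Oja's, with the sign reversed. Measuring progress by a ratio of cosines, and damping the step under noise, both appear in the stochastic analysis of subspace estimation by Zhang and Balzano [11]. Restarting on a geometric schedule is the usual doubling device. What is new is the learning rate rule, its progress inequality for arbitrary noisy sequences, and the matching lower bounds.

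## 2 Preliminaries and Notation

An initial guess $o\in\mathbf S^{n-1}$ is given. In trial $t=0,1,\dots$ the algorithm chooses $p_t\in\mathbf S^{n-1}$, receives a unit vector $x_t$, and incurs the loss $\ell_t=\mathcal L_t(p_t)$, where $\mathcal L_t(p)=\langle p,x_t\rangle^2$. This is the squared sine of the distance from $p$ to the *solution set* $S_t=\{p\in\mathbf S^{n-1}:\langle p,x_t\rangle=0\}$. For an algorithm $\mathfrak A$ and a comparator $u\in\mathbf S^{n-1}$ write
$$\mathbf{loss}_k(\mathfrak A)=\sum_{t<k}\ell_t,\qquad \mathbf{loss}_k(u)=\sum_{t<k}\mathcal L_t(u).$$

**Definition 1.** *Let $0<r<\pi/2$ and $L\ge0$. A sequence $x_0,\dots,x_{k-1}$ is* $(r,L)$-admissible *if some $u$ satisfies $\operatorname{dist}(o,u)\le r$ and $\mathbf{loss}_k(u)\le L$. The* minimax loss *$D_n(r,L)$ is the infimum over deterministic algorithms of the supremum of the cumulative loss over admissible sequences of all finite lengths. Fixing the length to be $k$ defines $D_{n,k}(r,L)$. Allowing randomised algorithms in $D_n$, and taking the expected loss on each sequence, defines $R_n(r,L)$.*

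The algorithms in this definition know $o$, $r$ and $L$, may predict anywhere on the sphere, and have unlimited time and memory. Clearly $R_n\le D_n$.

Let $h\ge0$ solve $2\sinh(h/2)=\sqrt L\tan r$, so that $L\tan^2r=e^h-2+e^{-h}$. Define
$$\begin{aligned}F=F(r,L)&=L+\ln\sec^2r+h+e^h-1\\&=L\sec^2r+\ln\sec^2r+h+1-e^{-h}.\end{aligned}\tag{2}$$
When $r$ and $r\sqrt L$ are small, $F$ is asymptotic to the Euclidean value $(\sqrt L+r)^2$.

Both the upper and the lower bounds use the increasing function $\phi(s)=s+\ln s$ and, for $L>0$, the positive constants
$$\alpha=\frac{e^h-1}{\sin^2r},\qquad\beta=(1-e^{-h})\cot^2r,\qquad\mu=1+\frac1\beta .$$
Substitution gives $\alpha\cos^2r-L=\beta$, and hence $\alpha-\beta=L+e^h-1$. Also $\alpha/\beta=e^h\sec^2r$. Thus
$$\alpha\cos^2r-L=\beta,\qquad\phi(\alpha)-\phi(\beta)=F.\tag{3}$$
Furthermore $\mu\cos^2r=\cos^2r+e^h\sin^2r/(e^h-1)=1+1/\alpha$. Multiplying this by $\alpha$ and subtracting $\mu\beta=\beta+1$, we obtain
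$$\mu\cos^2r=1+\frac1\alpha,\qquad\mu L=\alpha-\beta.\tag{4}$$

## 3 Two Reference Algorithms

Before introducing a new update we examine two existing ones. The first is the Euclidean algorithm run in a chart, and the second is the geodesic algorithm of [2].

### 3.1 Widrow-Hoff in a Chart

Predict with $(o+w)/\|o+w\|$, where $w\perp o$. The loss is at most $\langle o+w,x_t\rangle^2$, which is a regression loss in $w$. An admissible comparator corresponds to a weight of norm at most $\tan r$ with regression loss at most $L\sec^2r$. The bound of [1] therefore gives
$$L\sec^2r+\tan^2r+2\sqrt L\,\sec r\tan r .$$
By (2), this always exceeds $F$. Since $e^h\le2+L\tan^2r$, we also have
$$F\le L\sec^2r+\ln\sec^2r+\ln(2+L\tan^2r)+1 .$$
Thus $F$ replaces the last two terms of the chart bound by logarithms.

### 3.2 The Explicit Update

The update of [2] is $p_{t+1}=\operatorname{Exp}_{p_t}(-\eta\operatorname{grad}\mathcal L_t(p_t))$. Its worst case on noise-free data can be found exactly.

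**Proposition 2.** *Let $0<\eta<1$, let $\langle p_\star,x_t\rangle=0$ for all $t$, and put $r_t=\operatorname{dist}(p_t,p_\star)$. If $0<r_0<\pi/2$, then the explicit update satisfies*
$$\mathbf{loss}_k(\mathfrak A)\le\frac{\ln\sec r_0-\ln\sec r_k}{2\eta(1-\eta)} .$$
*For $n\ge3$ the supremum of its loss over all such sequences is $\ln\sec r_0/(2\eta(1-\eta))$.*

*Proof.* Suppose $r_t<\pi/2$, so that $p_t\ne\pm x_t$. After changing the sign of $x_t$ if necessary, write $p_t=\bar p\cos\delta+x_t\sin\delta$ with $\bar p\in S_t$ and $0\le\delta<\pi/2$. The gradient has norm $\sin2\delta$, so the update replaces $\delta$ by $\delta-b$, where $b=\eta\sin2\delta\le2\delta$. Because $p_\star\perp x_t$, we have $\cos r_{t+1}/\cos r_t=\cos(\delta-b)/\cos\delta$, *cf.* [2, Section 6.3] and [11, (7a)]. The logarithm of this ratio is
$$g(\delta)=\int_0^b\tan(\delta-v)\,dv\ge\int_0^b(\tan\delta-v\sec^2\delta)\,dv=2\eta(1-\eta)\sin^2\delta,$$
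where we used $|\delta-v|\le\delta$. In particular $r_{t+1}\le r_t$. Since $\ell_t=\sin^2\delta$, summation proves the bound.

For the converse, fix a small $\delta>0$. If $n\ge3$ and $r_t\ge\delta$, there is a unit $x_t\perp p_\star$ with $\langle p_t,x_t\rangle=\sin\delta$. Present such instances until $r_t<\delta$. Each lowers $\ln\sec r_t$ by $g(\delta)>0$, so the total loss is at least $(\ln\sec r_0-\ln\sec\delta)\sin^2\delta/g(\delta)$. Now let $\delta\to0$ and use $g(\delta)=2\eta(1-\eta)\delta^2+O(\delta^4)$. $\square$

On $[0,\pi/3]$ we have $\tan v\le3\sqrt3\,v/\pi$. Hence this bound is at most $0.83$ times (1), and the ratio tends to $1/2$ as $r_0\to0$. For $\eta=1/2$ the worst case is $F(r_0,0)$. By Theorem 8 below, the algorithm of [2] is therefore minimax optimal for noise-free data as $n\to\infty$.

## 4 Deriving an On-Line Algorithm for Noisy Data

With noise, a step can move the parameter away from a good comparator. To account for this we keep a *confidence* $s_t\ge0$ alongside $p_t$. The aim is that $s_t\cos^2\operatorname{dist}(p_t,u)$ should decrease in each trial by no more than the loss of $u$, while $s_t$ decreases with the loss of the algorithm. A good comparator then keeps $s_t$ away from zero, and so limits what the algorithm can lose.

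The algorithm $\mathfrak B(s_0)$ starts from $p_0=o$ and updates by
$$\begin{gathered}\eta_t=\frac1{1+s_t},\qquad w_t=p_t-\eta_t\langle p_t,x_t\rangle x_t,\\ p_{t+1}=\frac{w_t}{\|w_t\|},\qquad s_{t+1}=s_t(1-\eta_t\ell_t).\end{gathered}\tag{5}$$
If $s_0>0$, then $s_t>0$ and $w_t\ne0$ for all $t$. If $s_0=0$ and $w_t=0$, we set $p_{t+1}=p_t$.

The parameter moves along the geodesic towards $S_t$, and the tangent of its distance from $S_t$ is multiplied by $1-\eta_t$. Note that the learning rate *increases* as the algorithm accumulates loss.

## 5 Analysis

We first establish the progress inequality for (5) and deduce the upper bound. We then construct sequences that force the same loss on any algorithm. The last subsection deals with unknown $r$ and $L$.

### 5.1 Measure of Progress

Fix a comparator $u$ and put
$$c_t=\cos\min\{\pi/2,\operatorname{dist}(p_t,u)\},\qquad\rho_t=\sqrt{1-\eta_t(2-\eta_t)\ell_t}.$$
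Then $\|w_t\|=\rho_t$. Taking the inner product of $p_t=w_t+\eta_t\langle p_t,x_t\rangle x_t$ with $u$ gives
$$c_t\le\rho_tc_{t+1}+\eta_t\sqrt{\ell_t\,\mathcal L_t(u)}.\tag{6}$$
This is the only geometric fact that the analysis of $\mathfrak B$ uses.

**Lemma 3.** *If $s_0>0$, then in every trial*
$$s_{t+1}c_{t+1}^2\ge s_tc_t^2-\mathcal L_t(u)\qquad\text{and}\qquad\phi(s_t)-\phi(s_{t+1})\ge\ell_t .$$

*Proof.* Since $s_{t+1}\le s_t$ and $\eta_t(1+s_t)=1$,
$$\rho_t^2+s_{t+1}\eta_t^2\ell_t\le1-2\eta_t\ell_t+\eta_t^2(1+s_t)\ell_t=1-\eta_t\ell_t=\frac{s_{t+1}}{s_t}.$$
Applying the Cauchy-Schwarz inequality to (6), we get
$$c_t^2\le\Big(\frac{\rho_t^2}{s_{t+1}}+\eta_t^2\ell_t\Big)\big(s_{t+1}c_{t+1}^2+\mathcal L_t(u)\big)\le\frac{s_{t+1}c_{t+1}^2+\mathcal L_t(u)}{s_t}.$$
This is the first claim. For the second,
$$\phi(s_t)-\phi(s_{t+1})=s_t\eta_t\ell_t-\ln(1-\eta_t\ell_t)\ge(s_t+1)\eta_t\ell_t=\ell_t.\qquad\square$$

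### 5.2 Upper Bound for the Cumulative Loss

**Proposition 4.** *If $s_0c_0^2>\mathbf{loss}_k(u)$, then*
$$\mathbf{loss}_k(\mathfrak B(s_0))\le\phi(s_0)-\phi\big(s_0c_0^2-\mathbf{loss}_k(u)\big).\tag{7}$$
*On an $(r,L)$-admissible sequence with $L>0$, the loss of $\mathfrak B(\alpha)$ is at most $F(r,L)$. On an $(r,0)$-admissible sequence of length $k$, the loss of $\mathfrak B(0)$ is at most $k(1-\cos^{2/k}r)\le F(r,0)$.*

*Proof.* Summing the first inequality of Lemma 3 gives $s_k\ge s_kc_k^2\ge s_0c_0^2-\mathbf{loss}_k(u)$. Summing the second bounds the loss by $\phi(s_0)-\phi(s_k)$. This proves (7), and the claim for $L>0$ follows from (3).

If $L=0$ and $s_0=0$, then $\eta_t=1$ and (6) gives $c_t^2\le(1-\ell_t)c_{t+1}^2$. By the inequality of arithmetic and geometric means,
$$\cos^2r\le\prod_{t<k}(1-\ell_t)\le\Big(1-\frac1k\sum_{t<k}\ell_t\Big)^k .$$
Finally, $k(1-\cos^{2/k}r)=k(1-e^{-F/k})\le F$. $\square$

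The proposition also holds for losses $\mathcal L_t(p)=\langle p,A_tp\rangle$ with $0\preceq A_t\preceq I$, using $w_t=p_t-\eta_tA_tp_t$. Indeed, $\|w_t\|\le\rho_t$ and $\langle u,A_tp_t\rangle^2\le\ell_t\mathcal L_t(u)$, so (6) remains true.

### 5.3 Lower Bounds for the Cumulative Loss

The adversary moves a point away from $o$ in $m$ steps, each in a new direction, and uses the end point as the comparator. Step $j$ has length $\theta_j$ and will cost the learner about $\sin^2\psi_j$. The next lemma chooses these angles.

**Lemma 5.** *Let $m\ge1$ be an integer and $\lambda=F/(m+F)$. There are angles $0<\theta_j\le\psi_j<\pi/2$, for $0\le j<m$, such that the numbers $z_j=\prod_{i=j}^{m-1}\cos^2\theta_i$, with $z_m=1$, satisfy*
$$z_0=\cos^2r,\qquad\sum_{j<m}z_{j+1}\sin^2(\psi_j-\theta_j)\le L,\qquad\sin^2\psi_j\ge\lambda .$$
*For $L=0$ one can take $\sin^2\psi_j=1-\cos^{2/m}r$.*

*Proof.* The third condition is equivalent to $\tan^2\psi_j\ge F/m$. If $L=0$, take $\psi_j=\theta_j$ with $\cos^2\theta_j=e^{-F/m}$. Then $\tan^2\psi_j=e^{F/m}-1\ge F/m$.

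Let $L>0$. By (3) there are $\alpha=y_0>y_1>\dots>y_m=\beta$ with $\phi(y_j)-\phi(y_{j+1})=F/m$. Put $z_j=(1+1/y_j)/\mu$. By (4) these numbers increase from $\cos^2r$ to $1$. Write $\Delta_j=y_j-y_{j+1}$ and $g_j=\sqrt{y_jy_{j+1}}$, and define the angles by
$$\cos^2\theta_j=z_j/z_{j+1},\qquad\tan\psi_j=(1+g_j)\tan\theta_j .$$
Then $\sin(\psi_j-\theta_j)=g_j\cos\psi_j\sin\theta_j$, and
$$z_{j+1}\sin^2\theta_j=z_{j+1}-z_j=\frac{\Delta_j}{\mu g_j^2}.$$
Hence $z_{j+1}\sin^2(\psi_j-\theta_j)\le\Delta_j/\mu$. By (4) these bounds sum to $L$.

Since $y_j\ge g_j$,
$$\tan^2\theta_j=\frac{\Delta_j}{g_j^2(1+1/y_j)}\ge\frac{\Delta_j}{g_j(1+g_j)} .$$
Therefore $\tan^2\psi_j\ge\Delta_j+\Delta_j/g_j$. As $\Delta_j/g_j=2\sinh\big(\tfrac12\ln(y_j/y_{j+1})\big)\ge\ln(y_j/y_{j+1})$, we conclude that $\tan^2\psi_j\ge\phi(y_j)-\phi(y_{j+1})=F/m$. $\square$

Both lower bounds use the following configuration. Let $J\le m$, and let $o,\xi_0,\dots,\xi_{J-1},b$ be orthonormal. The vector $b$ is omitted when $J=m$. Set $q_0=o$ and
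$$\begin{gathered}q_{j+1}=q_j\cos\theta_j+\xi_j\sin\theta_j,\qquad a_j=q_j\sin\psi_j-\xi_j\cos\psi_j,\\ u=\sqrt{z_J}\,q_J+\sqrt{1-z_J}\,b .\end{gathered}$$
These are unit vectors. Downward induction on $j$ shows that
$$u-\sqrt{z_j}\,q_j\in\operatorname{span}(\xi_j,\dots,\xi_{J-1},b)\qquad(0\le j\le J).\tag{8}$$
Since $\langle q_{j+1},a_j\rangle=\sin(\psi_j-\theta_j)$, Lemma 5 and (8) give
$$\langle u,o\rangle=\cos r,\qquad\sum_{j<J}\langle u,a_j\rangle^2=\sum_{j<J}z_{j+1}\sin^2(\psi_j-\theta_j)\le L.\tag{9}$$

A learner that predicts $q_j$ loses $\sin^2\psi_j$ on $a_j$. It remains to ensure that other predictions do no better.

**Lemma 6.** *If $n\ge2k+1$, then $D_{n,k}(r,L)\ge kF/(k+F)$ and $D_{n,k}(r,0)\ge k(1-\cos^{2/k}r)$.*

*Proof.* Take $J=m=k$. In trial $j$ write the prediction as $p_j=\kappa q_j+v$, with $v\perp q_j$. Choose a unit vector $\xi_j$ orthogonal to $o,\xi_0,\dots,\xi_{j-1}$ and to $p_0,\dots,p_j$. This is possible because there are at most $2k$ such vectors. Then $v\perp a_j$. Present $x_j=\tilde x/\|\tilde x\|$, where $\tilde x=(\kappa\sin\psi_j)a_j+v$. We have
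$$\langle p_j,\tilde x\rangle=\|\tilde x\|^2=\kappa^2\sin^2\psi_j+\|v\|^2\ge\sin^2\psi_j ,$$
so $\ell_j=\|\tilde x\|^2\ge\sin^2\psi_j$.

The vector $v$ is orthogonal to $q_j$ and to every $\xi_i$ with $i\ge j$. By (8) it is orthogonal to $u$, and hence $\langle u,x_j\rangle^2\le\langle u,a_j\rangle^2$. The sequence is admissible by (9), and Lemma 5 gives both bounds. $\square$

Against a randomised learner the instances cannot depend on the predictions. We instead mix the $a_j$ at random with instances that cost the comparator nothing.

**Lemma 7.** *Let $n\ge3$, $m\ge1$ and $\lambda=F/(m+F)$. Let $X$ be a sum of independent Bernoulli variables with means $1/(1+\lambda v)$, for $v=2,\dots,n-1$. Then*
$$R_n(r,L)\ge\lambda\,\mathbb E\min\{m,X\}.$$
*Moreover $R_n(r,L)\ge L$.*

*Proof.* We generate a random sequence independently of the learner. Maintain an orthonormal basis $q,b_1,\dots,b_{n-1}$, starting with $q=o$ and with all indices $1,\dots,n-1$ unmarked. Put $Z=n-1+1/\lambda$. In each trial do one of the following.

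- With probability $1/Z$ for each $i$, present $b_i$ and mark $i$.
- With probability $1/(\lambda Z)$, *advance*. Let $j$ be the number of earlier advances, so that $q=q_j$, and let $i$ be the least unmarked index. Set $\xi_j=\pm b_i$ by a fair coin and present $a_j$. Replace $q$ by $q_{j+1}$ and $b_i$ by $-q_j\sin\theta_j+\xi_j\cos\theta_j$, and mark $i$.

Stop after $m$ advances, or as soon as only one index is unmarked. This happens almost surely. Let $J$ be the number of advances, let $b$ be a basis vector that is still unmarked, and form $u$ as above.

An unmarked basis vector has never been changed. Thus, whenever some $b_i$ is presented, (8) expresses $u$ through the current $q$ and basis vectors other than $b_i$. Such a trial costs $u$ nothing, and by (9) the sequence is admissible.

Given the past, the instance in any trial that takes place satisfies
$$\mathbb E[xx^\top]\succeq\frac1Z\sum_ib_ib_i^\top+\frac{\sin^2\psi_j}{\lambda Z}\,qq^\top\succeq\frac1Z\,I ,$$
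because the coin cancels the cross terms of $a_ja_j^\top$. Whatever the learner predicts, its conditional expected loss is at least $1/Z$. This is $\lambda$ times the probability of an advance. Summing over trials, the expected cumulative loss is at least $\lambda\,\mathbb EJ$.

When $v$ indices are unmarked, the next trial that marks a new index is an advance with probability $1/(1+\lambda v)$, independently of the past. Hence $J$ has the law of $\min\{m,X\}$. A supremum over admissible sequences is at least an average over them, so the first claim follows.

For the second claim let $L>0$. Use the same process with an integer $m>L$, with $\theta_j=0$, and with $\sin^2\psi_j=\lambda=L/m$. Ignore the marks and always take $\xi_j=\pm b_1$. There are exactly $m$ advances. The comparator $o$ loses $L$, and the learner loses at least $\lambda m=L$ in expectation. $\square$

### 5.4 The Minimax Loss

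**Theorem 8.** *Let $0<r<\pi/2$, $L\ge0$ and $F=F(r,L)$. In every dimension $R_n(r,L)\le D_n(r,L)\le F$, and*
$$\lim_{n\to\infty}R_n(r,L)=\lim_{n\to\infty}D_n(r,L)=F .$$
*More precisely, the following hold.*

*(a) If $n\ge2k+1$, then $\dfrac{kF}{k+F}\le D_{n,k}(r,L)\le F$ and $D_{n,k}(r,0)=k(1-\cos^{2/k}r)$.*

*(b) If $m\ge1$ is an integer and $n\ge(m+3)e^F$, then*
$$R_n(r,L)\ge\Big(1-\frac1{2\sqrt m}\Big)\frac{mF}{m+F}.$$

*(c) For every $n\ge3$,*
$$\tfrac1{16}\min\{F,\,L+\ln n\}\le R_n(r,L)\le2\min\{F,\,L+\ln n\}.$$

*Proof.* The upper bound $F$ and part (a) follow from Proposition 4 and Lemma 6. The limits follow from (b) by letting first $n$ and then $m$ tend to infinity.

Let $X$ be as in Lemma 7 and put $\nu=\mathbb EX$. Since $\operatorname{Var}X\le\nu$,
$$\mathbb E\min\{\nu,X\}=\nu-\tfrac12\mathbb E|X-\nu|\ge\nu-\tfrac12\sqrt\nu .$$
Together with $\min\{m,X\}\ge\min\{1,m/\nu\}\min\{\nu,X\}$, this gives
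$$\mathbb E\min\{m,X\}\ge\Big(1-\frac1{2\sqrt\nu}\Big)\min\{m,\nu\}.\tag{10}$$
If $\nu\le1$, the left side is also at least $\Pr(X\ge1)\ge1-e^{-\nu}\ge\nu/2$. In all cases it is therefore at least $\frac12\min\{m,\nu\}$.

For (b), note that $(e^F-1)/\lambda=(1+m/F)(e^F-1)\le(m+1)e^F$. The hypothesis thus implies $n+1/\lambda\ge(2+1/\lambda)e^F$, and so
$$\lambda\nu=\sum_{v=2}^{n-1}\frac1{v+1/\lambda}\ge\ln\frac{n+1/\lambda}{2+1/\lambda}\ge F\ge\lambda m .$$
Hence $\nu\ge m$, and (b) follows from Lemma 7 and (10).

For the upper bound in (c) we use the algorithm of [3]. With learning rate $\eta>0$, its expected loss on any fixed sequence is at most $(\eta\,\mathbf{loss}_k(u)+\ln n)/(1-e^{-\eta})$ for every unit vector $u$. Taking $\eta=1$ gives $R_n\le2(L+\ln n)$.

For the lower bound put $f=\min\{F,\ln n\}$. By continuity there is $0<\tau\le1$ with $F(\tau r,\tau L)=f$. Every $(\tau r,\tau L)$-admissible sequence is $(r,L)$-admissible. Apply Lemma 7 to $(\tau r,\tau L)$ with $m=\lceil f\rceil$ and $\lambda=f/(m+f)$. Then $\lambda m\ge f/2$. Since $\ln n\ge\max\{1,f\}$ and $\ln(n/2)\ge\frac13\ln n$,
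$$\lambda\nu\ge\frac{2\lambda}{1+2\lambda}\sum_{v=2}^{n-1}\frac1v\ge\frac{2f}{1+4f}\ln\frac n2\ge\frac{2f}{15}.$$
Thus $R_n\ge f/15$. Also $R_n\ge L$, so $16R_n\ge L+f\ge\min\{F,L+\ln n\}$. $\square$

For fixed $0<\delta<1$, taking $m=\lfloor n^\delta\rfloor-3$ in (b) shows that $R_n/F\to1$ uniformly over all $r$ and $L$ with $F\le(1-\delta)\ln n$. Throughout this range, randomisation and additional memory improve on (5) by a factor of only $1+o(1)$.

### 5.5 Unknown Distance and Noise

The initial confidence $\alpha$ depends on $r$ and $L$. To avoid this, fix $0<\varepsilon\le1$ and let $\mathfrak C_\varepsilon$ work in phases $j=0,1,\dots$. Phase $j$ runs $\mathfrak B(\sigma_j)$ afresh from $o$, with $\sigma_j=(1+\varepsilon)^j/\varepsilon$. It ends as soon as the loss within the phase reaches $(1+\varepsilon)\sigma_j$.

**Theorem 9.** *For every sequence, every $k$ and every $u$ with $r=\operatorname{dist}(o,u)<\pi/2$ and $L=\mathbf{loss}_k(u)$,*
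$$\mathbf{loss}_k(\mathfrak C_\varepsilon)\le(1+5\varepsilon)L\sec^2r+15\varepsilon^{-2}(1+\ln\sec^2r).$$
*Moreover $\mathbf{loss}_k(\mathfrak C_1)\le45\,F(r,L)$.*

*Proof.* Put $N=\sec^2r$ and $\chi(s)=\min\{1,Ne^{-\varepsilon s}\}$. Suppose that phase $j$ is completed, with final confidence $s$, and that $u$ loses $L_j$ during it. The two inequalities of Lemma 3 give
$$s\ge\sigma_j/N-L_j,\qquad\ln s\le\phi(s)\le\ln\sigma_j-\varepsilon\sigma_j .$$
Hence $\sigma_j\le NL_j+\sigma_j\chi(\sigma_j)$. As $\chi$ is nonincreasing,
$$\sigma_j\chi(\sigma_j)\le\frac{1+\varepsilon}\varepsilon\int_{\sigma_j/(1+\varepsilon)}^{\sigma_j}\chi,\qquad\int_0^\infty\chi=\frac{1+\ln N}\varepsilon .$$
The sum $\Sigma$ of $\sigma_j$ over the completed phases is therefore at most $NL+2\varepsilon^{-2}(1+\ln N)$. Including the current phase, the sum is $(1+\varepsilon)\Sigma+1/\varepsilon$. Phase $j$ loses at most $(1+\varepsilon)\sigma_j+1\le(1+2\varepsilon)\sigma_j$. Since $(1+\varepsilon)(1+2\varepsilon)\le1+5\varepsilon\le6$, the first bound follows.

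Now let $\varepsilon=1$ and $G=NL+\ln N$, which is at most $F$ by (2). If $G\ge1/2$, the first bound is at most $15G+15\le45G$. If $G<1/2$, then (7) with $s_0=1$ bounds the loss of phase $0$ by
$$1-1/N+L+\ln N-\ln(1-NL)\le2\ln N+3NL\le3G<2 .$$
That phase therefore does not end, and the total loss is at most $3G$. $\square$

## 6 Other Parameter Spaces

The framework of [2] is meant for general manifolds. We show that high-dimensional spheres are the worst case among CAT(1) spaces, and then treat the problem of learning a subspace.

### 6.1 Curvature at Most One

Let $\mathbf M$ be a complete CAT(1) space [12]. Examples are Hadamard manifolds, and compact Riemannian manifolds with sectional curvature at most $1$ and injectivity radius at least $\pi$. In each trial a nonempty closed solution set $S_t\subseteq\mathbf M$ is revealed. We assume that it is convex, meaning that it contains the shortest path between any two of its points at distance less than $\pi$. The loss is
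$$\mathcal L_t(p)=\sin^2\min\{\pi/2,\operatorname{dist}(p,S_t)\}.$$

Keep $\eta_t$ and $s_{t+1}$ as in (5), and let $\delta=\operatorname{dist}(p_t,S_t)$. If $\delta\ge\pi/2$, set $p_{t+1}=p_t$. Otherwise let $\bar p$ be the point of $S_t$ nearest to $p_t$, and move along the geodesic towards it until $\tan\operatorname{dist}(p_{t+1},\bar p)=(1-\eta_t)\tan\delta$. On the sphere this is the update (5).

**Theorem 10.** *Proposition 4 and Theorem 9 hold in this setting.*

*Proof.* It suffices to prove (6). Let $K$ be the Euclidean cone over $\mathbf M$. Its points are $\sigma p$ with $\sigma\ge0$ and $p\in\mathbf M$, and its metric is
$$d(\sigma p,\tau q)^2=\sigma^2+\tau^2-2\sigma\tau\,C(p,q),\qquad C(p,q)=\cos\min\{\pi,\operatorname{dist}(p,q)\}.$$
By Berestovskii's theorem [12, II.3.14], $K$ is CAT(0), and it is complete because $\mathbf M$ is. Identify $p$ with $1p$. The cone over $S_t$ is closed and convex, so it has a nearest point map $P$.

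The formula for $d$ gives $d(p,Pp)^2=\mathcal L_t(p)$. It also shows that $Pp_t$ is the apex if $\delta\ge\pi/2$, and otherwise equals $(\cos\delta)\bar p$ for a unique nearest point $\bar p\in S_t$. Let $w$ be the point at fraction $\eta_t$ of the segment from $p_t$ to $Pp_t$. The cone over the geodesic from $p_t$ to $\bar p$ is a flat sector, so plane geometry gives $w=\rho_tp_{t+1}$. This also holds when $Pp_t$ is the apex, since then $\rho_t=1-\eta_t$.

Write $p=p_t$ and $\eta=\eta_t$. The quadrilateral inequality, the projection inequality and the defining inequality of CAT(0) spaces [13, Chapters 1 and 2] give, respectively,
$$\begin{aligned}d(u,Pp)^2+d(p,Pu)^2&\le d(u,p)^2+d(Pu,Pp)^2+2\,d(u,Pu)\,d(p,Pp),\\ d(p,Pp)^2+d(Pp,Pu)^2&\le d(p,Pu)^2,\\ d(u,w)^2&\le(1-\eta)d(u,p)^2+\eta\,d(u,Pp)^2-\eta(1-\eta)d(p,Pp)^2 .\end{aligned}$$
The first two imply $d(u,Pp)^2\le d(u,p)^2-\ell_t+2\sqrt{\ell_t\mathcal L_t(u)}$. Inserting this in the third yields
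$$d(u,w)^2\le d(u,p)^2+\rho_t^2-1+2\eta\sqrt{\ell_t\mathcal L_t(u)} .$$
Expanding both distances, we obtain $C(u,p_t)\le\rho_tC(u,p_{t+1})+\eta\sqrt{\ell_t\mathcal L_t(u)}$. Since $c_t=\max\{0,C(u,p_t)\}$, this proves (6). $\square$

### 6.2 Subspaces

Now let the parameter be a $d$-dimensional subspace $V\subseteq\mathbb R^n$, with orthogonal projector $\Pi_V$ and loss $\|\Pi_Vx_t\|^2$ on unit instances. This is on-line PCA, with $V$ the discarded subspace. Given an initial subspace $O$, call a sequence $(r,L)$-admissible if there is a $d$-dimensional subspace $U$ all of whose unit vectors satisfy $\|\Pi_Ou\|\ge\cos r$ and $\sum_t\langle u,x_t\rangle^2\le L$.

The confidence becomes a matrix. Set
$$W_0=\alpha\Pi_O,\qquad W_{t+1}=(W_t-x_tx_t^\top)_+,\qquad V_t=\operatorname{range}W_t,\tag{11}$$
where $(\cdot)_+$ replaces negative eigenvalues by zero. Truncated eigendecompositions of this kind are familiar from incremental PCA [14], where the instances are added instead of subtracted.

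**Theorem 11.** *Let $L>0$. On every admissible sequence the subspaces in (11) have dimension $d$, and their cumulative loss is at most $d\,F(r,L)$. As $n\to\infty$, both the deterministic and the randomised minimax losses tend to $d\,F(r,L)$.*

*Proof.* Since $W_{t+1}\succeq W_t-x_tx_t^\top$, every unit $u\in U$ satisfies $\langle u,W_tu\rangle\ge\alpha\cos^2r-L=\beta$. The update cannot increase any of the ordered eigenvalues. Hence $W_t$ has exactly $d$ nonzero eigenvalues, each at least $\beta$. Let $\Phi_t$ be the sum of $\phi$ over these eigenvalues. By (3), $\Phi_0-\Phi_k\le dF$, so it suffices to show that $\Phi_t-\Phi_{t+1}\ge\ell_t$.

If $\ell_t=1$, then $x_t\in V_t$ and $W_t-x_tx_t^\top$ has no negative eigenvalue. The trace falls by $1$ and the product of the nonzero eigenvalues does not increase, which proves the claim.

If $\ell_t<1$, consider $W_t-x_tx_t^\top$ on $V_t+\mathbb Rx_t$. Its diagonal entry in the direction orthogonal to $V_t$ is $-(1-\ell_t)$, and the Schur complement of that entry is $W_t|_{V_t}$. It therefore has determinant $-(1-\ell_t)\det(W_t|_{V_t})$ and a single negative eigenvalue $-\omega$, with $1-\ell_t\le\omega\le1$. Comparing traces and determinants gives
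$$\Phi_t-\Phi_{t+1}=1-\omega+\ln\omega-\ln(1-\ell_t)\ge\ell_t ,$$
because $\ln\omega-\omega$ increases on $(0,1]$.

For the lower bound, run the process of Lemma 7 for the $d$ vectors of an orthonormal basis of $O$ in turn, with $m$ advances each. Use one family $b_1,\dots,b_{n-d}$ and one set of marks throughout, and put $Z=n-d+1/\lambda$. While one vector moves, the other $d-1$ rest. Stop early if only $d$ indices are unmarked.

Form $u^{(1)},\dots,u^{(d)}$ as in Section 5.3, each with its own unmarked vector $b$. They involve disjoint sets of the initial basis vectors, and each instance is orthogonal to all but at most one of them. By (9) their span witnesses admissibility.

Every prediction $V_t$ contains a unit vector orthogonal to the $d-1$ resting vectors. Each trial therefore costs at least $1/Z$ in expectation, as before. The expected loss is at least $\lambda\,\mathbb E\min\{dm,X\}$, where the Bernoulli sum $X$ now runs over $d<v\le n-d$. As $n\to\infty$ we have $\mathbb EX\to\infty$, so by (10) this bound tends to $dmF/(m+F)$. Letting $m\to\infty$ completes the proof. $\square$

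## 7 Conclusion

We have found the exact dimension-free minimax loss for on-line learning on the sphere, for every noise level and every starting distance below $\pi/2$. Compared with the Euclidean case, curvature turns the squared distance into $\ln\sec^2r$ and multiplies the comparator's loss by $\sec^2r$. The value is attained by geodesic steps whose learning rate grows with the learner's own loss, and the same steps give the same guarantee in any complete CAT(1) space.

Two finer questions remain. For $L>0$ and a fixed horizon $k$, we have located the minimax loss only between $kF/(k+F)$ and $F$. When $F$ exceeds $\ln n$, we have determined the randomised minimax loss only up to a constant factor.
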